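\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title[Exact rate of the $M_2$ approximation]{Exact rate of the $M_2$ approximation of partial sums and maxima for linear processes with rapidly decaying coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the weak $M_2$ distance between the partial sum and maxima processes of a linear process and their counterparts built from the innovations. The innovations are i.i.d., with two comparable tails that are regularly varying with index $\alpha\in(0,2)$. They are centered if $\alpha>1$, and symmetric with asymptotically Pareto tails if $\alpha=1$. The coefficients satisfy the Avram--Taqqu condition and decay faster than any power, and at least two are nonzero. For $\alpha>1/2$ we show that the distance has order $n^{-1/\chi+o(1)}$, where $\chi=\alpha+\min(\alpha,1)$, and that its normalized limit is a Fr\'echet law of index $\chi$ with an explicit constant. For $\alpha\le1/2$ the order is $n^{-1+o(1)}$. When $\alpha>1/2$ and the innovations are rescaled increments of the limiting stable process, we also find the limit law of the distance to the limit process itself.
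\end{abstract}

\maketitle

\section{Introduction}

To first order, the partial sums and maxima of a short memory linear process with heavy tails behave like those of suitably weighted innovations. Krizmani\'c~\cite{Kr18} used this to prove that they converge jointly to a stable L\'evy process and an extremal process, in the Skorohod weak $M_2$ topology. This topology comes from an explicit metric, the Hausdorff distance between completed graphs. One can therefore ask how large the error of the approximation is. In this paper we determine its order and its limit law.

Let $(Z_i)_{i\in\mathbb Z}$ be i.i.d., put $F(x)=\Pr(|Z_1|>x)$, and let
$$X_i=\sum_{j=0}^\infty\varphi_jZ_{i-j},\qquad i\in\mathbb Z .$$
We assume the following throughout.
\begin{itemize}
\item[(A1)] $F$ is regularly varying with index $-\alpha$, where $\alpha\in(0,2)$, and $\Pr(Z_1>x)/F(x)\to p\in(0,1)$ as $x\to\infty$. If $\alpha>1$, then $\E Z_1=0$. If $\alpha=1$, then $Z_1$ is symmetric and $xF(x)$ has a finite positive limit.
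\item[(A2)] $\varphi_j=O(j^{-\gamma})$ for every $\gamma>0$, the sum $\beta=\sum_j\varphi_j$ is positive, and
\begin{equation}\label{e:AT}
c_l:=\frac1\beta\sum_{j=0}^l\varphi_j\in[0,1]\qquad\text{for all } l\ge0 .
\end{equation}
\end{itemize}
We set $c_l=0$ for $l<0$. The decay assumption holds for moving averages of finite order and for causal ARMA processes.

Put $r=1-p$ and choose $a_n$ with $nF(a_n)\to1$. Define $(T_k)_{k\in\mathbb Z}$ by $T_0=0$ and $T_k-T_{k-1}=Z_k$. Then $T_{\floor{n\,\cdot}}/a_n$ converges in law, in the $J_1$ topology, to a strictly $\alpha$--stable L\'evy process $V$ with L\'evy measure
$$\mu(dx)=\big(p1_{(0,\infty)}(x)+r1_{(-\infty,0)}(x)\big)\alpha|x|^{-\alpha-1}dx$$
(see~\cite{Re07}, Chapter 7). Let $\varphi_\pm=\max_j\varphi_j^\pm$ and $\phi(z)=\varphi_+z^++\varphi_-z^-$, where $z^\pm=\max(\pm z,0)$. For $t\in[0,1]$ put
$$L_n(t)=(V_n(t),W_n(t))=\frac1{a_n}\bigg(\sum_{i=1}^{\floor{nt}}X_i,\ \bigvee_{i=1}^{\floor{nt}}X_i\bigg),$$
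$$L_n^Z(t)=(V_n^Z(t),W_n^Z(t))=\frac1{a_n}\bigg(\beta T_{\floor{nt}},\ \bigvee_{i=1}^{\floor{nt}}\phi(Z_i)\bigg),$$
where an empty maximum is $0$. Our object is
$$D_n=d_p(L_n,L_n^Z)=d_{M_2}(V_n,V_n^Z)\vee d_{M_2}(W_n,W_n^Z).$$

Avram and Taqqu~\cite{AvTa92} conjectured that \eqref{e:AT} gives $M_2$ convergence of $V_n$, and Basrak and Krizmani\'c~\cite{BaKr14} proved it. The theorem of~\cite{Kr18} is that $L_n$ converges in law to $(\beta V,W)$, where
$$W(t)=\sup_{0<s\le t}\phi(V(s)-V(s-)).$$
Its main step is to show that $D_n\to0$ in probability for moving averages of finite order. Related results cover other topologies~\cite{BaJaLo16}, general regularly varying sequences~\cite{BaPlSo18}, and dependent innovations with random coefficients~\cite{Kr22}. All of these are qualitative. For i.i.d.\ summands, rates in other function spaces are given in~\cite{CoDeHu24}. We know of no earlier rate or limit law for $D_n$.

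The closest quantitative results concern a single functional, the supremum of a L\'evy process observed on a grid~\cite{AsGlPi95,Iv18,BiIv20}. In particular, Bisewski and Ivanovs~\cite{BiIv20} bound the moments of order less than $\alpha$ of the rescaled error, and they point out that the grid points on both sides of the supremum must be used. A similar two-sided effect appears below. The $M_2$ distance, however, depends on a growing number of local extrema, and the time scale that defines them is the distance itself.

Put $\chi=\alpha+\min(\alpha,1)$, and suppose that at least two coefficients are nonzero. For $\alpha>1/2$ we show that
$$\Pr(D_n\le x\epsilon_n)\to\exp(-Kx^{-\chi}),\qquad x>0,$$
with an explicit $K\in(0,\infty)$ and $\epsilon_n=n^{-1/\chi+o(1)}$. Up to factors $n^{o(1)}$, the order of $D_n$ is
$$n^{-1}\ \ \text{for }\alpha\le\tfrac12,\qquad n^{-1/(2\alpha)}\ \ \text{for }\tfrac12<\alpha\le1,\qquad n^{-1/(\alpha+1)}\ \ \text{for }1<\alpha<2 .$$
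For $\alpha>1/2$ the distance is produced by two nearby innovations of opposite signs. For $\alpha>1$ most such pairs are concealed by the fluctuations of the path around them, and this changes the exponent.

Section~\ref{S:prel} collects facts about the metric and about random walks. Section~\ref{S:main} gives the exact asymptotics of $\Pr(D_n>\delta_n)$, in a range that includes moderate deviations. Section~\ref{S:stable} does the same for the distance from $L_n$ to $(\beta V,W)$ when the innovations are increments of $V$.

\section{The $M_2$ metric and fluctuations of random walks}\label{S:prel}

The completed graph $\Gamma_f$ of a c\`adl\`ag function $f$ on $[0,1]$ is its graph with the jumps filled in by vertical segments. As in~\cite{Kr18}, $d_{M_2}(f,g)$ is the Hausdorff distance between $\Gamma_f$ and $\Gamma_g$ for the maximum norm on $\mathbb R^2$. For $\mathbb R^2$--valued functions, $d_p$ is the larger of the two coordinate distances. See~\cite{Wh02}, Sections 12.10--12.11.

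The part of $\Gamma_g$ over $[t-\delta,t+\delta]$ is connected, so its heights form an interval. A point $(t,z)$ is within $\delta$ of $\Gamma_g$ exactly when $z$ is within $\delta$ of that interval.

For real sequences $x,y$ indexed by $\{0,\dots,n\}$ define
$$\Delta_M^+(x,y)=\max_{0\le k\le n}\Big(x_k-\max_{|l-k|\le M}y_l\Big)\vee\Big(y_k-\max_{|l-k|\le M}x_l\Big),$$
and put $\Delta_M(x,y)=\Delta_M^+(x,y)\vee\Delta_M^+(-x,-y)$.

\begin{lem}\label{l:step}
Let $f(t)=x_{\floor{nt}}$, $g(t)=y_{\floor{nt}}$ and $N=\floor{n\delta}$. Then
$$\Delta_N(x,y)\le\delta\ \Longrightarrow\ d_{M_2}(f,g)\le\delta\ \Longrightarrow\ \Delta_{N+1}(x,y)\le\delta .$$
\end{lem}
\begin{proof}
If $nt\in[k,k+1]$, the heights of $\Gamma_g$ over $[t-\delta,t+\delta]$ include every $y_l$ with $|l-k|\le N$. So $\Delta_N\le\delta$ puts the closed horizontal segments of $\Gamma_f$ within $\delta$ of $\Gamma_g$. The vertical segments follow, because the heights form an interval. If $nt=k$, the heights lie in the convex hull of the $y_l$ with $|l-k|\le N+1$, which gives the second implication. Both arguments are symmetric in $f$ and $g$.
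\end{proof}

Consider two innovations $z$ and $w$, in this order and at lag $d\ge0$. The highest levels that they produce in the random walk, and in the partial sums of $X_i/\beta$, are
$$A(z,w)=\max(0,z,z+w),\qquad B_d(z,w)=\sup_{l\in\mathbb Z}(zc_l+wc_{l-d}).$$
Put
$$G_d=|A-B_d|,\qquad H_d=A\vee B_d,\qquad H_d'(z,w)=H_d(z,w)-z-w .$$
These functions are continuous and positively homogeneous. Let $\psi_d=\sup_{l\ge d-1}(1-c_l)$, which decays faster than any power of $d$.

\begin{lem}\label{l:pair}
\begin{itemize}
\item[(i)] $H_d-G_d\ge\max(0,z+w)$, $H_d\le z^++w^+$ and $H_d'\le z^-+w^-$.
\item[(ii)] $G_d=0$ if $zw\ge0$, and always $G_d\le(\psi_d|z|)\wedge|w|$.
\item[(iii)] If exactly one $\varphi_j$ is nonzero, then $G_d\equiv0$ for all $d\ge1$. Otherwise $G_1\not\equiv0$.
\end{itemize}
\end{lem}
\begin{proof}
By \eqref{e:AT}, both $A$ and $B_d$ lie in $[\max(0,z+w),z^++w^+]$. This gives (i). The interval has length $0$ if $zw\ge0$ and length $|z|\wedge|w|$ otherwise. Since $\psi_0=1$, this proves (ii) for $d=0$.

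Let $d\ge1$. The choice $l=d-1$ shows that $B_d\ge z-\psi_d|z|$, so $B_d\ge A-\psi_d|z|$. In the other direction, $zc_l+wc_{l-d}$ is at most $z^+$ for $l<d$, and at most $z+w^++\psi_d|z|$ for $l\ge d$. Hence $B_d\le A+\psi_d|z|$, and (ii) follows.

If only $\varphi_q$ is nonzero, then $c_l=1_{\{l\ge q\}}$ and $B_d=A$ for $d\ge1$. In general $G_1(1,-1)=1-\varphi_+/\beta$ and $G_1(-1,1)=\varphi_-/\beta$. These both vanish only if there is a single nonzero coefficient.
\end{proof}

For $x>0$ and integers $t\ge0$, $N\ge1$ let
$$g_\pm(x,t)=\Pr(\pm T_l<x\ \text{for }1\le l\le t),\qquad \bar g_\pm(x,N)=\frac1N\sum_{t=0}^Ng_\pm(x,t).$$
By monotonicity, $g_\pm(x,M)\le2\bar g_\pm(x,N)$ for $M\ge N/2$. Write $\E e^{izV(1)}=e^{-\Psi(z)}$ and $\sigma=|\Psi(1)|$. Let $\rho_+=\Pr(V(1)>0)$ and $\rho_-=1-\rho_+$, and put
$$\omega=\frac{\sin(\pi\rho_+)}{\pi\sigma\,\Gamma(1+\alpha\rho_+)\Gamma(1+\alpha\rho_-)} .$$
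The letter $C$ denotes constants that may change from line to line. For Potter's bounds and Karamata's theorem we refer to~\cite{BGT87}.

\begin{lem}\label{l:pers}
Let $\alpha\in(1,2)$.
\begin{itemize}
\item[(i)] Suppose $h\to\infty$, $NF(h)\to\infty$ and $M\sim N$. Then, locally uniformly in $x,x'>0$,
$$NF(h)\,g_-(xh,M)\,g_+(x'h,M)\to\omega\,x^{\alpha\rho_-}(x')^{\alpha\rho_+}.$$
\item[(ii)] There are $b\in(0,\alpha)$ and $C$ such that, for all large $h,N$ and all $x,x'\ge1/2$,
$$NF(h)\,\bar g_-(xh,N)\,\bar g_+(x'h,N)\le C(xx')^b .$$
\end{itemize}
\end{lem}
\begin{proof}
We use known facts about asymptotically stable walks, taken from~\cite{Do12}, Corollary 3 and Lemma 7, and~\cite{DeSaWa19}, Lemma 4 and Sections 1--2. There are functions $U_\pm$ and $q_\pm$, regularly varying with indices $\alpha\rho_\pm$ and $-\rho_\pm$, such that:
\begin{itemize}
\item[--] $g_\pm(x,t)\sim U_\pm(x)q_\pm(t)$ as $t\to\infty$, uniformly in $1\le x=o(a_t)$;
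\item[--] $g_\pm(x,t)\le CU_\pm(x)q_\pm(t)$ for all $x,t\ge1$;
\item[--] $U_\pm(a_t)q_\pm(t)\to\omega_\pm\in(0,\infty)$, and $tq_+(t)q_-(t)$ has a finite positive limit.
\end{itemize}
Applying the last line at $t=\floor{1/F(h)}$ and at $t=N$ gives
\begin{equation}\label{e:prod}
NF(h)\,U_+(h)U_-(h)\,q_+(N)q_-(N)\to\omega_+\omega_-\qquad\text{as } h,N\to\infty .
\end{equation}
This proves (i) with $\omega_+\omega_-$ in place of $\omega$.

To identify the constant, let $x\to0$ slowly enough as $t\to\infty$. Then $g_\pm(xa_t,t)$ is equivalent both to $\omega_\pm x^{\alpha\rho_\pm}$ and to $\Pr(\sup_{[0,1]}\pm V<x)$. It is known~\cite{Bi73,Ku11} that
$$\Pr\Big(\sup_{[0,1]}\pm V<x\Big)\sim\frac{\sigma^{-\rho_\pm}x^{\alpha\rho_\pm}}{\Gamma(1-\rho_\pm)\Gamma(1+\alpha\rho_\pm)}\qquad\text{as }x\to0 .$$
The reflection formula for $\Gamma$ now gives $\omega_+\omega_-=\omega$.

For (ii), take $b\in(\alpha(\rho_+\vee\rho_-),\alpha)$. Since $\rho_\pm<1$, Karamata's theorem and Potter's bounds give $\bar g_\pm(xh,N)\le Cx^bU_\pm(h)q_\pm(N)$. It remains to use \eqref{e:prod}.
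\end{proof}

\section{Limit theorem for the distance}\label{S:main}

Define
$$\Lambda_n(\delta)=\begin{cases}nF(\delta a_n/\beta)^2,&\alpha\le1,\\ F(\delta a_n/\beta)/\delta,&\alpha>1.\end{cases}$$
Call a sequence $(\delta_n)$ \emph{admissible} if $\Lambda_n(\delta_n)$ is bounded and, for some $\theta>0$, $n^{-1+\theta}\le\delta_n\le n^{-\theta}$ for all large $n$.

For $d\ge0$ and $y>0$ put
$$\kappa_d(y)=\iint k_d(z,w;y)\,\mu(dz)\mu(dw),\qquad\kappa_d=\kappa_d(1),\qquad K=\sum_{d=1}^\infty\kappa_d .$$
To define the integrand, write $G_\pm,H_\pm,H'_\pm$ for the values of $G_d,H_d,H_d'$ at $\pm(z,w)$. Then
$$k_d=\begin{cases}
1_{\{G_+\vee G_->y\}},&\alpha<1,\\[0.3em]
\Pr(\mathcal E_+\cup\mathcal E_-),&\alpha=1,\\[0.3em]
\omega\sum_\pm1_{\{G_\pm>y\}}(H_\pm-y)^{\alpha\rho_\mp}(H'_\pm-y)^{\alpha\rho_\pm},&\alpha>1,
\end{cases}$$
where, with $V'$ an independent copy of $V$,
$$\mathcal E_\pm=\Big\{G_\pm>y,\ \ \sup_{[0,1]}\pm\beta V'<H_\pm-y,\ \ \sup_{[0,1]}\pm\beta V<H'_\pm-y\Big\}.$$
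Note that $H_\pm\wedge H'_\pm\ge G_\pm$ by Lemma~\ref{l:pair}(i).

\begin{thm}\label{t:main}
Assume {\rm(A1)} and {\rm(A2)}. For every admissible sequence $(\delta_n)$,
$$\Pr(D_n>\delta_n)=1-e^{-K\Lambda_n(\delta_n)}+o(\Lambda_n(\delta_n)).$$
The constant $K$ is finite. It is positive if and only if at least two coefficients are nonzero.
\end{thm}

\begin{cor}\label{c:main}
Assume in addition that at least two coefficients are nonzero.
\begin{itemize}
\item[(i)] If $\alpha>1/2$, there is a sequence $\epsilon_n=n^{-1/\chi+o(1)}$ with $\Lambda_n(\epsilon_n)\to1$, and
$$\Pr(D_n\le x\epsilon_n)\to\exp(-Kx^{-\chi}),\qquad x>0.$$
\item[(ii)] For every $\alpha\in(0,2)$, the Ky Fan distance $\inf\{\delta:\Pr(D_n>\delta)\le\delta\}$ equals $n^{-1/(\chi+1)+o(1)}$.
\item[(iii)] If $\alpha\le1/2$, then $\Pr(n^{-1}\le D_n\le n^{-1+\theta})\to1$ for every $\theta>0$.
\end{itemize}
Suppose that $x^\alpha F(x)$ has a finite positive limit, and put $\beta_*=\beta^{2\alpha}$ for $\alpha\le1$ and $\beta_*=\beta^\alpha$ for $\alpha>1$. Then one can take $\epsilon_n=(\beta_*/n)^{1/\chi}$ in {\rm(i)}, and the distance in {\rm(ii)} is asymptotic to $(K\beta_*/n)^{1/(\chi+1)}$.
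\end{cor}

\begin{rem}
The exponents can be guessed as follows. By \eqref{e:AT}, an isolated large innovation costs only a small shift in time. Two nearby innovations of opposite signs make a spike whose height the filter changes. There are about $n^{-1}\delta^{-2\alpha}$ spikes higher than $\delta$. A spike matters only if the path stays below its tip for a time $\delta$ on both sides. During that time the path moves by about $\delta^{1/\alpha}$, which is much less than $\delta$ when $\alpha<1$. When $\alpha>1$, the two sides contribute probabilities $\delta^{(\alpha-1)\rho_-}$ and $\delta^{(\alpha-1)\rho_+}$. Since $\rho_-+\rho_+=1$, about $n^{-1}\delta^{-\alpha-1}$ spikes remain, whatever the skewness.
\end{rem}

The proof rests on two lemmas, one for each coordinate. We first fix notation common to both. Given an admissible sequence, write
$$\delta=\delta_n,\quad\Lambda=\Lambda_n(\delta_n),\quad h=\delta a_n/\beta,\quad u=F(h),\quad N=\floor{n\delta}.$$
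All statements below are for large $n$.

Since $\Lambda$ is bounded, $u=O(n^{-1/2})$ if $\alpha\le1$ and $u=O(\delta)$ if $\alpha>1$. Thus $h$ exceeds a positive power of $n$, and $nu=\delta^{-\alpha}n^{o(1)}$. In particular $\Lambda\ge u\ge1/n$, and
\begin{equation}\label{e:Nu}
Nu\to0\ \text{ if }\alpha<1,\qquad Nu\to\beta\ \text{ if }\alpha=1,\qquad Nu\to\infty\ \text{ if }\alpha>1 .
\end{equation}
Up to factors $n^{o(1)}$, the ratios $u/\Lambda$, $Nu^2/\Lambda$, $nu^3/\Lambda$ equal $\delta^\alpha,\delta,u$ if $\alpha\le1$, and $\delta,\delta^{2-\alpha},\Lambda\delta^{2-\alpha}$ if $\alpha>1$. So we can fix $\eta>0$ such that $Q=\ceil{n^\eta}$ satisfies
\begin{equation}\label{e:Q}
Q^{20}(u+Nu^2+nu^3)=o(\Lambda),\qquad Q^{20}=o(h\wedge N).
\end{equation}

Call an index $i$ \emph{big} if $|Z_i|>h/Q^2$. By Potter's bounds this has probability $v\le CQ^4u$. A \emph{pair} $(i,j)$ consists of big indices with $i<j\le i+2Q$. It starts at $i$ and ends at $j$. Let $\Omega_n$ be the event that
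\begin{itemize}
\item[(G1)] $|Z_i|\le(n+|i|)^{6/\alpha}$ for all $i\in\mathbb Z$;
\item[(G2)] no big index is within $2Q$ of $0$ or $n$;
\item[(G3)] no subinterval of $[-n,2n]$ of length $12Q$ contains three big indices;
\item[(G4)] no pair starts within $4N$ of $0$ or $n$.
\end{itemize}
By \eqref{e:Q},
\begin{equation}\label{e:good}
\Pr(\Omega_n^c)\le C(n^{-2}+Qv+nQ^2v^3+NQv^2)=o(\Lambda).
\end{equation}

\begin{lem}\label{l:max}
$\Pr(d_{M_2}(W_n,W_n^Z)>\delta)=o(\Lambda)$.
\end{lem}
\begin{proof}
Let $Y_k=\max_{1\le i\le k}\phi(Z_i)$ and $Y_k'=\max_{1\le i\le k}X_i^+$, with $Y_0=Y_0'=0$. Put $\lambda=4\max_j|\varphi_j|$. Since $p\varphi_+>0$, we have $\Pr(\lambda|Z_1|\ge x)\le C\Pr(\phi(Z_1)>x)$ for all $x\ge0$. By exchangeability,
\begin{equation}\label{e:record}
\Pr(\lambda|Z_i|\ge Y_{i-1})\le C\Pr(\phi(Z_i)>Y_{i-1})\le C/i .
\end{equation}
Hence, outside an event of probability $O(Qv\log n)=o(\Lambda)$, every pair $(i,j)$ with $1\le i\le n$ satisfies
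\begin{equation}\label{e:norecord}
\lambda(|Z_i|\vee|Z_j|)<Y_{i-1}.
\end{equation}
Assume this and $\Omega_n$. By (G1) and (A2), for $1\le k\le n$,
$$X_k=\sum_{k-Q<i\le k,\ i\text{ big}}\varphi_{k-i}Z_i+O(h/Q).$$
Here and below, the constants in $O(h/Q)$ are deterministic. The sum has at most two terms, and their indices are positive. It is at most $Y_k$: for one term because $\varphi_jz\le\phi(z)$, and for two terms by \eqref{e:norecord}. Therefore $Y_k'\le Y_k+O(h/Q)$.

Conversely, we claim that $Y_k\le Y'_{(k+Q)\wedge n}+O(h/Q)$. This is trivial unless $Y_k=\phi(Z_i)>0$ for some big $i\le k$. By \eqref{e:norecord}, such an $i$ belongs to no pair. Choose $l<Q$ with $\varphi_lZ_i=\phi(Z_i)$. Then $i+l\le n$ by (G2), and $X_{i+l}=Y_k+O(h/Q)$. This proves the claim.

The two inequalities give $\Delta_Q(Y,Y')=O(h/Q)$. Also $|a_nW_n(k/n)-Y_k'|\le|X_1|=O(h/Q)$. Lemma~\ref{l:step} now shows that $d_{M_2}(W_n,W_n^Z)\le\delta$.
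\end{proof}

For use in Section~\ref{S:stable} we treat the sums in slightly greater generality. Fix $m\in\mathbb N$ and put
$$c(i,k)=c_{\floor{k/m}-\ceil{i/m}},\qquad S_k=\sum_{i\le k}\big(c(i,k)-c(i,0)\big)Z_i,\qquad V_{n,m}(t)=\frac{\beta S_{\floor{nt}}}{a_n}.$$
This applies the filter to sums of blocks of $m$ innovations. In particular $V_{n,1}=V_n$.

\begin{lem}\label{l:sum}
$K$ is finite and, with $K_m=\frac{m-1}2\kappa_0+mK$,
$$\Pr(d_{M_2}(V_{n,m},V_n^Z)>\delta)=1-e^{-K_m\Lambda}+o(\Lambda).$$
\end{lem}
\begin{proof}
\emph{Step 1. The two paths on $\Omega_n$.} We have $S_k=T_k-R_k+R_0$, where $R_k=\sum_{i\le k}(1-c(i,k))Z_i$. On $\Omega_n$, conditions (G1), (G2) and (A2) give
\begin{equation}\label{e:S}
S_k=T_{k-Q}+\sum_{k-Q<i\le k,\ i\text{ big}}c(i,k)Z_i+O(h/Q),\qquad0\le k\le n .
\end{equation}
Call $k$ \emph{regular} if $(k-Q,k+Q]$ contains at most one big index. Let $\zeta=Ch/Q$ with $C$ large enough. If $k<Q$ or $k>n-Q$, then $|S_k-T_k|\le\zeta$ by (G2). For all other regular $k$, relation \eqref{e:S} and $c(i,k)\in[0,1]$ imply:
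\begin{itemize}
\item[(R1)] $S_k$ is within $\zeta$ of the interval with endpoints $T_{k-Q}$ and $T_k$;
\item[(R2)] $T_k$ is within $\zeta$ of $S_k$ or of $S_{k+Q}$.
\end{itemize}
In (R2), the first alternative holds if $(k-Q,k]$ has no big index, and the second holds otherwise.

If $k$ is not regular, there is a pair $(i,j)$ with $|i-k|<Q$. By (G4), $i$ belongs to $I=(4N,n-4N)\cap\mathbb Z$.

For $i\in I$ and $i<j\le i+2Q$, put $d=\ceil{j/m}-\ceil{i/m}$ and $J=[i-5Q,i+5Q]$. Write $A,B,G,H,H'$ for the values of $A,B_d,G_d,H_d,H_d'$ at $(Z_i,Z_j)$. If $(i,j)$ is a pair, then (G3) and \eqref{e:S} show that, for $l\in J$,
\begin{align*}
|T_l-T_{i-1}-Z_i1_{\{l\ge i\}}-Z_j1_{\{l\ge j\}}|&\le\zeta,\\
|S_l-T_{i-1}-Z_ic(i,l)-Z_jc(j,l)|&\le\zeta .
\end{align*}
By (G1), $Z_ic(i,l)+Z_jc(j,l)$ is within $1$ of $Z_i+Z_j$ for all $l\ge j+Q$. After enlarging $C$ we therefore have
\begin{equation}\label{e:loc}
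\Big|\max_JT-T_{i-1}-A\Big|\le\zeta,\qquad\Big|\max_JS-T_{i-1}-B\Big|\le\zeta .
\end{equation}

\emph{Step 2. Exposed pairs.} Fix $y>1/2$, and let $M=N-10Q$ or $M=N+10Q$. For $i,j$ as above, let $E_{ij}^+$ be the event that $G>yh$ and
$$T_{i-1-l}-T_{i-1}<H-yh,\qquad T_{j+l}-T_j<H'-yh\qquad\text{for }0\le l\le M .$$
The conditions for $l=0$ already follow from $G>yh$. Let $E_{ij}^-$ be the same event for the sequence $(-Z_i)$, and put
$$E_{ij}=E_{ij}^+\cup E_{ij}^-,\qquad E_i=\bigcup_{j=i+1}^{i+2Q}E_{ij},\qquad E(y,M)=\bigcup_{i\in I}E_i .$$
Given $(Z_i,Z_j)=(zh,wh)$, the probability of $E_{ij}^+$ is
\begin{equation}\label{e:cond}
1_{\{G_d(z,w)>y\}}\ g_-\big((H_d(z,w)-y)h,M\big)\ g_+\big((H_d'(z,w)-y)h,M\big).
\end{equation}

Define
$$\Xi=\bar g_-(Z_i^++Z_j^+,N)\,\bar g_+(Z_i^-+Z_j^-,N)\,1_{\{Z_iZ_j<0,\ |Z_i|\wedge|Z_j|>h/2\}}.$$
By Lemma~\ref{l:pair}, the conditional probability of each of $E_{ij}^+$ and $E_{ij}^-$ is at most $4\Xi$. Moreover,
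$$\Xi\le C\frac{\Lambda}{nu^2}\Big|\frac{Z_iZ_j}{h^2}\Big|^b .$$
This is Lemma~\ref{l:pers}(ii) if $\alpha>1$, and it is trivial, with $b=0$, if $\alpha\le1$. Put $b'=(\alpha-b)/2$. Karamata's theorem and Potter's bounds give
\begin{equation}\label{e:UI}
\E\big[\Xi\,1_{\{|Z_i|>xh\}}\big]\le Cx^{-b'}\Lambda/n,\qquad x\ge1/2,
\end{equation}
and the same bound with $Z_j$ in the indicator. Lemma~\ref{l:pair}(ii) then yields
\begin{equation}\label{e:dom}
\Pr(E_{ij})\le C\psi_d^{b'}\Lambda/n .
\end{equation}

The probability of $E_{ij}$ depends on $i,j$ only through $d$. We claim that, for fixed $d$,
\begin{equation}\label{e:one}
n\Pr(E_{ij})/\Lambda\to\kappa_d(y).
\end{equation}
The measures $u^{-2}\Pr((Z_i,Z_j)/h\in\cdot\,)$ converge vaguely to $\mu\otimes\mu$ on $(\mathbb R\setminus\{0\})^2$. By \eqref{e:UI} we may restrict attention to $1/2\le|z|,|w|\le R$, with $R$ large and fixed. The sets $\{G_d(\pm(z,w))=y\}$ are null for $\mu\otimes\mu$, by homogeneity. It is therefore enough to show that, off these sets, the bounded functions
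$$\frac{nu^2}{\Lambda}\Pr(E_{ij}\mid Z_i=zh,\ Z_j=wh)$$
converge locally uniformly to $k_d(z,w;y)$. We use \eqref{e:Nu}.
\begin{itemize}
\item[--] If $\alpha<1$, then $\max_{0\le l\le M}|T_l|/h\to0$ in probability. The conditions on the two walks hold with probability tending to $1$.
\item[--] If $\alpha=1$, the two walks divided by $h$ converge in law to $\beta V'$ and $\beta V$. The suprema and infima of these processes have no atoms.
\item[--] If $\alpha>1$, apply Lemma~\ref{l:pers}(i) to \eqref{e:cond} and to its analogue for $E_{ij}^-$. On $E_{ij}^+\cap E_{ij}^-$, none of $|Z_{j+1}|,\dots,|Z_{j+M}|$ exceeds $4Rh$. This has probability at most $e^{-MF(4Rh)}=o(1/(Nu))$.
\end{itemize}
This proves \eqref{e:one}.

By \eqref{e:dom}, $\kappa_d(y)\le C\psi_d^{b'}$, so $K<\infty$. The function
$$K_m(y)=\frac{m-1}2\kappa_0(y)+m\sum_{d\ge1}\kappa_d(y)$$
is continuous, by scaling if $\alpha\ne1$ and by dominated convergence if $\alpha=1$. For given $i$, each $d\ge1$ corresponds to $m$ indices $j$. The number of $j>i$ with $d=0$ averages $(m-1)/2$ over $i$. For $j\ne j'$ we have $\Pr(E_{ij}\cap E_{ij'})\le v^3$. Thus \eqref{e:Q}, \eqref{e:dom} and \eqref{e:one} give
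\begin{equation}\label{e:mean}
\sum_{i\in I}\Pr(E_i)=(K_m(y)+o(1))\Lambda,\qquad\max_{i\in I}\Pr(E_i)\le C\Lambda/n .
\end{equation}

\emph{Step 3. Other pairs nearby.} Put $\ell(0)=N-10Q$ and $\ell(t)=((t\wedge N)-10Q)^+$ for $1\le t\le3N$. For $0\le s,t\le3N$, let $C_{ij}^+(s,t)$ be the event that
\begin{itemize}
\item[--] $Z_iZ_j<0$ and $|Z_i|\wedge|Z_j|>h/2$;
\item[--] $T_{i-1-l}-T_{i-1}<Z_i^++Z_j^+$ for $1\le l\le\ell(s)$ and, if $s\ge1$, a pair ends at $i-s$;
\item[--] $T_{j+l}-T_j<Z_i^-+Z_j^-$ for $1\le l\le\ell(t)$ and, if $t\ge1$, a pair starts at $j+t$.
\end{itemize}
Define $C_{ij}^-(s,t)$ in the same way from $(-Z_i)$.

Each extra pair has probability at most $2Qv^2$, and it involves innovations that do not enter the other conditions. Since $N\bar g_\pm\ge1$, we also have
$$\sum_{t=1}^{3N}g_\pm(x,\ell(t))\le CQN\bar g_\pm(x,N).$$
Put $\tau=NQ^2v^2$. Then $Q\tau\to0$ by \eqref{e:Q}, and \eqref{e:UI} gives
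\begin{equation}\label{e:crowd}
\sum_\pm\sum_{i,j}\sum_{(s,t)\ne(0,0)}\Pr(C_{ij}^\pm(s,t))\le CnQ(\tau+\tau^2)\E\Xi=o(\Lambda).
\end{equation}
Let $\mathcal C_n$ be the union of the events in this sum. By Lemma~\ref{l:pair}, $E_{ij}^\pm$ implies every condition of $C_{ij}^\pm(s,t)$ except the presence of the extra pairs.

\emph{Step 4. Poisson approximation.} The event $E_i$ is independent of the family $\{E_{i'}:|i'-i|>3N\}$. The Chen--Stein bound (\cite{ArGoGo89}, Theorem 1) therefore gives
\begin{multline*}
\Big|\Pr(E(y,M)^c)-\exp\Big(-\sum_{i\in I}\Pr(E_i)\Big)\Big|\\
\le\sum_{|i-i'|\le3N}\Pr(E_i)\Pr(E_{i'})+\sum_{0<|i-i'|\le3N}\Pr(E_i\cap E_{i'}).
\end{multline*}
The first sum is $O(\delta\Lambda^2)$ by \eqref{e:mean}. In the second, take $i<i'$ and split $E_i$ into the events $E_{ij}^\pm$. On $E_{i'}$ a pair starts at $i'$. The terms with $i'\le j$ thus require three big indices, and they contribute $O(nQ^2v^3)$. For $i'>j$ we have $E_{ij}^\pm\cap E_{i'}\subseteq C_{ij}^\pm(0,i'-j)$, so \eqref{e:crowd} applies. Hence
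\begin{equation}\label{e:Poisson}
\Pr(E(y,M))=1-e^{-K_m(y)\Lambda}+o(\Lambda).
\end{equation}

\emph{Step 5. Exposed pairs determine the distance.} Fix $\varepsilon\in(0,1/2)$, and take $n$ so large that $4\zeta<\varepsilon h$. We claim that on $\Omega_n\setminus\mathcal C_n$,
\begin{align}
E(1+\varepsilon,N+10Q)&\ \Longrightarrow\ \Delta_{N+1}(S,T)>h,\label{e:a}\\
\Delta_N(S,T)>h&\ \Longrightarrow\ E(1-\varepsilon,N-10Q).\label{e:b}
\end{align}
By symmetry it suffices to consider $E_{ij}^+$ and $\Delta^+$. Once a pair $(i,j)$ is chosen, we subtract a common constant from $S$ and $T$ so that $T_{i-1}=0$. Let $s^*$ be the least $s\ge1$ such that a pair ends at $i-s$. Let $t^*$ be the least $t\ge1$ such that a pair starts at $j+t$.

To prove \eqref{e:a}, suppose that $E_{ij}^+$ occurs with $y=1+\varepsilon$ and $M=N+10Q$. Since $\mathcal C_n$ does not occur, $s^*\wedge t^*>3N$. So every $l\notin J$ with $|l-i|\le N+6Q$ is regular. For these $l$, the definition of $E_{ij}^+$ and (R1) give
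$$S_l\vee T_l<H-(1+\varepsilon)h+2\zeta .$$
By \eqref{e:loc}, one of the sequences $S,T$ is at least $H-\zeta$ at some $k\in J$. The other is at most $H-G+\zeta<H-(1+\varepsilon)h+\zeta$ on all of $J$. Therefore
$$\Delta_{N+1}^+(S,T)>(1+\varepsilon)h-3\zeta>h.$$

To prove \eqref{e:b}, suppose that the value of one sequence at some $k$ exceeds, by more than $h$, all values of the other on $[k-N,k+N]$. By Step 1, $k$ is not regular. So there is a pair $(i,j)$ with $i\in I$ and $|i-k|<Q$. Since $k\in J\subseteq[k-N,k+N]$, relation \eqref{e:loc} gives $G>h-2\zeta$. It also shows that the second sequence stays below $H-h+\zeta$ on $[k-N,k+N]$. Using (R2) if the second sequence is $S$, we obtain
$$T_l<H-h+2\zeta\qquad\text{for all regular } l\text{ with }|l-k|\le N-Q .$$
For $l\in J\setminus[i,j)$, Lemma~\ref{l:pair}(i) gives
$$T_l\le\max(0,Z_i+Z_j)+\zeta\le H-G+\zeta<H-h+3\zeta .$$
By the choice of $s^*$ and $t^*$, every index of
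$$[\,i-1-(s^*\wedge N)+10Q,\ j+(t^*\wedge N)-10Q\,]\setminus J$$
is regular. Since $|T_j-Z_i-Z_j|\le\zeta$, it follows that
\begin{align*}
T_{i-1-l}-T_{i-1}&<H-(1-\varepsilon)h&&\text{for }0\le l\le(s^*\wedge N)-10Q,\\
T_{j+l}-T_j&<H'-(1-\varepsilon)h&&\text{for }0\le l\le(t^*\wedge N)-10Q .
\end{align*}
By Lemma~\ref{l:pair}, $C_{ij}^+(s,t)$ then occurs with $s=s^*1_{\{s^*\le N\}}$ and $t=t^*1_{\{t^*\le N\}}$. Since $\mathcal C_n$ does not occur, $s=t=0$. Thus $s^*\wedge t^*>N$, and $E_{ij}^+$ occurs with $y=1-\varepsilon$ and $M=N-10Q$. This proves \eqref{e:b}.

Combine \eqref{e:a} and \eqref{e:b} with Lemma~\ref{l:step}, \eqref{e:good}, \eqref{e:crowd} and \eqref{e:Poisson}. Up to $o(\Lambda)$, the probability in the lemma lies between $1-e^{-K_m(1+\varepsilon)\Lambda}$ and $1-e^{-K_m(1-\varepsilon)\Lambda}$. These differ from $1-e^{-K_m\Lambda}$ by at most $|K_m(1\pm\varepsilon)-K_m|\Lambda$. Letting $\varepsilon\to0$ completes the proof.
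\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The asymptotic relation follows from Lemma~\ref{l:max} and Lemma~\ref{l:sum} with $m=1$. The integrand $k_d$ is positive exactly where $G_+\vee G_->y$. Since $pr>0$, the measure $\mu\otimes\mu$ charges every nonempty open set. The statement about positivity thus follows from Lemma~\ref{l:pair}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
For (i), take $\epsilon_n=\beta h_n/a_n$. Here $h_n=a_{\floor{\sqrt n}}$ if $\alpha\le1$, and $h_n/F(h_n)\sim a_n/\beta$ if $\alpha>1$. By regular variation, $\epsilon_n=n^{-1/\chi+o(1)}$ and $\Lambda_n(x\epsilon_n)\to x^{-\chi}$. Since $\chi>1$, the sequence $(x\epsilon_n)$ is admissible, and the theorem applies.

For $0<a<1\wedge\chi^{-1}$, the sequence $(n^{-a})$ is admissible and
$$\Pr(D_n>n^{-a})=n^{a\chi-1+o(1)}.$$
This gives (ii) and the upper bound in (iii). If $x^\alpha F(x)$ has a finite positive limit, then $\Lambda_n(\delta)\sim\beta_*n^{-1}\delta^{-\chi}$ whenever $\delta a_n\to\infty$. This gives the last assertions of the corollary.

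It remains to prove the lower bound in (iii). If $D_n<1/n$, then comparing the graphs near time $k/n$ shows that
$$|X_k|\le\beta|Z_k|+2a_n/n\qquad\text{for }1\le k\le n .$$
Choose $q\ge1$ with $\varphi_q\ne0$, and fix $\varepsilon>0$. With probability tending to $1-\exp(-\varepsilon^{-\alpha})$, some $i\in[1,n-q]$ has $|Z_i|>\varepsilon a_n$. By independence, the expected number of such $i$ with $|X_{i+q}-\varphi_qZ_i|+|Z_{i+q}|>\sqrt{a_n}$ tends to $0$. For any other such $i$, the displayed inequality fails at $k=i+q$. Now let $\varepsilon\to0$.
\end{proof}

\begin{rem}
Let $X_i=\varphi_0Z_i+\varphi_1Z_{i-1}$ with $\varphi_0,\varphi_1>0$. Then $G_1(z,w)=\beta^{-1}\min(\varphi_1z^+,\varphi_0w^-)$, and $G_d\equiv0$ for $d\ge2$. For $\alpha<1$ this gives $K=2pr(\varphi_0\varphi_1/\beta^2)^\alpha$.
\end{rem}

\section{Stable innovations}\label{S:stable}

Extend $V$ to a L\'evy process indexed by $\mathbb R$. For each $n$, build $L_n$ and $L_n^Z$ from
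\begin{equation}\label{e:incr}
Z_i=n^{1/\alpha}\big(V(i/n)-V((i-1)/n)\big),\qquad a_n=n^{1/\alpha}.
\end{equation}
These innovations have the law of $V(1)$ and satisfy (A1). The process $L_n$ and its limit now live on the same probability space.

\begin{thm}\label{t:stable}
Assume {\rm(A2)} and \eqref{e:incr}. Put $D_n^*=d_p(L_n,(\beta V,W))$ and $K^*=K+\kappa_0/2$. Then $K^*>0$, and for every admissible sequence $(\delta_n)$,
$$\Pr(D_n^*>\delta_n)=1-e^{-K^*\Lambda_n(\delta_n)}+o(\Lambda_n(\delta_n)).$$
In particular, the Ky Fan distance between $L_n$ and $(\beta V,W)$ is asymptotic to $(K^*\beta_*/n)^{1/(\chi+1)}$. If $\alpha>1/2$, then
$$\Pr\big((n/\beta_*)^{1/\chi}D_n^*\le x\big)\to\exp(-K^*x^{-\chi}),\qquad x>0 .$$
\end{thm}
\begin{proof}
We have $G_0(z,w)=z^+\wedge w^-$, so $\kappa_0>0$. Keep the notation of Section~\ref{S:main}. Let $\xi(t)=n^{1/\alpha}V(t/n)$, so that $T_k=\xi(k)$.

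\emph{The sums.} We first show that, for large $n$,
\begin{equation}\label{e:disc}
\Pr(d_{M_2}(V_n^Z,\beta V)>\delta)\le C\Lambda,
\end{equation}
with $C$ independent of the admissible sequence. Every point of $\Gamma_{V_n^Z}$ is within $1/n$ of $\Gamma_{\beta V}$. Suppose that a point of $\Gamma_{\beta V}$ over $[(i-1)/n,i/n]$ is farther than $\delta$ from $\Gamma_{V_n^Z}$. By symmetry, assume that it lies above that graph. Then $\bar\xi_i=\sup_{[i-1,i]}\xi$ exceeds $T_l+h$ for all $l\in[i-N,i-1+N]\cap[0,n]$.

Put $O_i=\bar\xi_i-T_{i-1}$ and $O_i'=\bar\xi_i-T_i$. Apply the strong Markov property at the first time after $i-1$ at which $\xi-T_{i-1}$ exceeds $x$. This gives
\begin{equation}\label{e:two}
\Pr(O_i>x,\ O_i'>x')\le\Pr\Big(\sup_{[0,1]}|V|>x\Big)\Pr\Big(\sup_{[0,1]}|V|>\frac{x'}2\Big)\le C(xx')^{-\alpha}.
\end{equation}
So each $i$ contributes at most $Cu^2$, which proves \eqref{e:disc} for $\alpha\le1$.

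Let $\alpha>1$. The indices within $N$ of $0$ or $n$ contribute $O(Nu^2)=o(\Lambda)$. By Lemma~\ref{l:pers}(ii) and \eqref{e:two}, any other index contributes at most
$$\E\big[g_-(O_i,N-1)g_+(O_i',N-1)1_{\{O_i\wedge O_i'>h\}}\big]\le\frac{Cu^2}{Nu}\sum_{k,l\ge0}2^{(k+l)(b-\alpha)}\le\frac{C\Lambda}n .$$
This proves \eqref{e:disc}.

Now fix $m$ and $y>0$. The process $V_n$ coincides with $V_{nm,m}$ built from the innovations \eqref{e:incr} of mesh $1/(nm)$. Also $\Lambda_{nm}(y\delta)\sim y^{-\chi}\Lambda/m$. Lemma~\ref{l:sum} and \eqref{e:disc}, applied along the multiples of $m$, give
\begin{align*}
\Pr(d_{M_2}(V_n,V_{nm}^Z)>y\delta)&=1-\exp(-y^{-\chi}K_m\Lambda/m)+o(\Lambda),\\
\Pr(d_{M_2}(V_{nm}^Z,\beta V)>\varepsilon\delta)&\le C\varepsilon^{-\chi}\Lambda/m .
\end{align*}
Use the triangle inequality with $y=1\pm\varepsilon$. Let $n\to\infty$, then $m\to\infty$, and finally $\varepsilon\to0$. Since $K_m/m\to K^*$, we obtain
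$$\Pr(d_{M_2}(V_n,\beta V)>\delta)=1-e^{-K^*\Lambda}+o(\Lambda).$$

\emph{The maxima.} By Lemma~\ref{l:max} applied to $(\delta_n/2)$, it remains to show that
\begin{equation}\label{e:Wst}
\Pr(d_{M_2}(W_n^Z,W)>\delta/2)=o(\Lambda).
\end{equation}
Put $x=h/Q^2$, and call a jump of $\xi$ big if its absolute value exceeds $x$. Let $\xi^x$ be $\xi$ with its big jumps removed. By scaling, $\xi^x(1)/x$ has the law of a fixed L\'evy process with bounded jumps, taken at time $x^{-\alpha}\le1$. Hence $\E e^{|\xi^x(1)|/x}\le C$.

Outside an event of probability $O(ne^{-Q}+nv^3)=o(\Lambda)$, the following therefore holds for all $i\in[1,n]$. The interval $(i-1,i]$ contains at most two big jumps, and their sum is within $h/Q$ of $Z_i$. Assume this, and put
$$\phi_i^*=\sup_{i-1<s\le i}\phi(\xi(s)-\xi(s-)).$$

Since $W$ is monotone, it is within $1/n$ of $W(\floor{n\,\cdot}/n)$ in the metric $d_{M_2}$. So on the event in \eqref{e:Wst} there is a $k$ with $|\max_{1\le i\le k}\phi_i^*-Y_k|>\beta h/4$. An index $i$ at which the larger of these two maxima is attained satisfies
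$$|\phi_i^*-\phi(Z_i)|>\beta h/4,\qquad\phi_i^*\vee\phi(Z_i)\ge Y_{i-1}.$$
The first inequality forces $(i-1,i]$ to contain two big jumps, the larger of which has absolute value $z\ge h/Q$. The second then gives $\lambda z\ge Y_{i-1}$. The jumps in $(i-1,i]$ form a Poisson process with intensity $\mu$, independent of $Y_{i-1}$. By \eqref{e:record}, the expected number of such couples of jumps is at most $Cv/i$. Summing over $i$ gives $O(v\log n)=o(\Lambda)$, which proves \eqref{e:Wst}.

The last two assertions of the theorem follow as in Corollary~\ref{c:main}.
\end{proof}

\begin{rem}
For $X_i=Z_i$, the proof gives the same asymptotics for the Hausdorff distance between the completed graphs of a stable L\'evy process and of its discretization. In this case $K^*=\kappa_0/2$. Evaluating the integrals gives $K^*=pr$ for $\alpha<1$, and
$$K^*=pr\,\frac{\sin(\pi\rho_+)\,\Gamma(\alpha\rho_+)\Gamma(\alpha\rho_-)}{\pi\sigma\,\Gamma(\alpha)^2}\qquad\text{for }\alpha>1 .$$
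\end{rem}

\begin{rem}
The L\'evy--Prokhorov distance between two laws is at most the Ky Fan distance of any coupling of them. Under the assumptions of Theorem~\ref{t:stable}, the convergence in~\cite{Kr18} therefore holds at rate $O(n^{-1/(\chi+1)})$ in the L\'evy--Prokhorov metric associated with $d_p$. This rate is exact for the coupling \eqref{e:incr}. We do not claim that this coupling is optimal.
\end{rem}

\end{document}
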